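# How likely is a training algorithm to succeed? Sharp probabilistic barriers for computing neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Colbrook, Antun and Hansen found well-conditioned inverse problems, with $m$ measurements and $N$ unknowns, for which accurate neural networks exist but no training algorithm obtains $K$ correct digits with probability above $1/2$. On the same problems, $K-1$ digits need unboundedly many training data, while $K-2$ digits need only one datum. We prove this trichotomy with a success probability of at most $\min\{(N-m+1)^{-1},(m/N)^{m/2}\}$, and show that the exponent is optimal up to an absolute factor. We also determine exactly the success probability that can be guaranteed on all well-conditioned classes at all accuracies. It is the reciprocal of a vertex count from McMullen's upper bound theorem. For algorithms that need not halt, we replace the known barrier $2/3$ by one of order $1/(m\log(N/m))$, which is again optimal.

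---

The existence of an accurate neural network (NN) does not mean that it can be trained. Colbrook, Antun and Hansen [5, Theorem 2] made this precise for basis pursuit, LASSO and square-root LASSO. For every $K>2$ and $m<N$ they constructed a class, with condition numbers at most one, on which:

- $K$ digits cannot be obtained with probability above $1/2$;
- $K-1$ digits can be obtained deterministically, but with boundedly many training data the success probability is at most $1/(N-m+1)$;
- $K-2$ digits can be obtained from one datum.

Their methods build on those of Bastounis, Hansen and Vlačić [2], who proved the barrier $1/2$ for computing minimisers, and the barrier $2/3$ for algorithms that need not halt. The constant $1/2$ appears again in the later work of Bastounis, Cucker and Hansen on LASSO supports [1]. Related barriers are known for optimal reconstruction networks [8] and in the Banach–Mazur model [3].

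A barrier of $1/2$ leaves open that a few independent training runs will almost certainly include an accurate network.

**Question:** *With what probability can an accurate network be trained on a well-conditioned problem, and how many networks must be trained to be sure that one is accurate?*

### Main results

1. Theorem 1 lowers both probabilities in [5, Theorem 2] to at most $(m/N)^{m/2}$ and keeps all its other conclusions.
2. Theorem 2 gives the exact threshold $1/V$ for well-conditioned classes, over the real and the complex numbers. An ensemble of $V$ networks always suffices, and $V-1$ need not.
3. Theorem 3 shows that the threshold for algorithms that need not halt is of order $1/(m\log(N/m))$.
4. Theorem 4 shows that, whenever $K-1$ digits are computable, $K$ digits are computable with probability $(m/N)^{O(m)}$. Only the constant in the exponent of Theorem 1 can therefore be improved.

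## Fundamental barriers

Fix $\mathbb F\in\{\mathbb R,\mathbb C\}$, dimensions $1\le m<N$, positive rationals $\epsilon,\lambda$, and one of the following problems over $x\in\mathbb F^N$:

$$
\begin{aligned}
(P_1)\quad&\min\ \|x\|_1\ \text{ subject to }\ \|Ax-y\|\le\epsilon,\\
(P_2)\quad&\min\ \lambda\|x\|_1+\|Ax-y\|^2,\\
(P_3)\quad&\min\ \lambda\|x\|_1+\|Ax-y\|.
\end{aligned}
$$

We call the chosen problem $(P_j)$. Unmarked norms are Euclidean or operator norms, and logarithms are natural. An *input* is a pair $(A,y)$ with $A\in\mathbb F^{m\times N}$ of rank $m$ and $y\in\mathbb F^m$. Its norm is $\max\{\|A\|,\|y\|\}$, and $\Xi(A,y)$ is its set of minimisers.

As in [5], a *training set* for $(A,y)$ is a sequence of rational data $(A_\nu,y_\nu,x_\nu)_{\nu\in\mathbb N}$ with

$$
\|(A_\nu,y_\nu)-(A,y)\|\le2^{-\nu},\qquad \operatorname{dist}(x_\nu,\Xi(A_\nu,y_\nu))\le2^{-\nu}.
$$

A NN $\phi$ *has $K$ digits* if $\operatorname{dist}(\phi(y),\Xi(A,y))\le10^{-K}$. The *success probability* of an algorithm on a class $\Omega$ is its infimal probability of success over all training sets of inputs in $\Omega$.

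Algorithms halt almost surely unless stated otherwise. Our impossibility results place no restriction on their computing power, or on the architecture and activation functions of the NN (see Appendix §1.1).

The formulation in [5] allows finitely many vectors $y$ for each $A$, and its negative statements exclude accuracy at even one of them. Our hard classes use one vector, and our algorithms can be applied to the first vector of any sample. We therefore work with a single $y$.

The condition number of the solution map is

$$
\kappa(A,y)=\limsup_{(A',y')\to(A,y)}\frac{\inf\{\|x'-x\|:x'\in\Xi(A',y'),\ x\in\Xi(A,y)\}}{\|(A',y')-(A,y)\|}.
$$

A class is *well-conditioned* if $\kappa$ and $\operatorname{cond}(AA^*)$ are bounded on it. It is *perfectly conditioned* if both are at most $1$ and, for $(P_1)$, so is the feasibility primal condition number. The latter is $\|(A,y)\|$ divided by the distance to infeasibility.

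In $\kappa$ every entry may be perturbed, whereas [5] freezes the entries that are constant on the class. Hence perfectly conditioned classes satisfy all the condition bounds of [5].

Write $N=N_1+\dots+N_m$ with each $N_i\in\{\lfloor N/m\rfloor,\lceil N/m\rceil\}$, and put

$$
\Pi=N_1\cdots N_m,\qquad h=\min\{m,N-m\},\qquad
q=\begin{cases}\Pi^{-1},&h\le48,\\ \Pi^{-5/6},&h\ge49.\end{cases}
$$

**Theorem 1 (An exponentially small chance of success).** *We have*

$$
q\le\min\Big\{\frac1{N-m+1},\Big(\frac mN\Big)^{m/2}\Big\}.
$$

*For every integer $K>2$ there is a bounded, perfectly conditioned class on which the following hold simultaneously.*

1. **($K$ digits.)** *Every randomised algorithm has success probability at most $q$.*
2. **($K-1$ digits.)** *A deterministic Turing machine always succeeds. For every $M$, however, every randomised algorithm has success probability at most $q$ if runs that read more than $M$ training data count as failures.*
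3. **($K-2$ digits.)** *A deterministic Turing machine succeeds with at most one training datum.*

If the three accuracies need not be consecutive, the optimal constant can be found exactly. Let $n=N$ for $(P_1)$ and $(P_2)$, and $n=N+1$ for $(P_3)$. Define

$$
U(r,n)=\binom{\lfloor (n+r)/2\rfloor}{r}+\binom{\lfloor (n+r-1)/2\rfloor}{r},
\qquad
V=\begin{cases}U(m,n),&\mathbb F=\mathbb R,\\[2pt] \displaystyle\max_{m\le r\le\min\{2m-1,\,n-1\}}U(r,n),&\mathbb F=\mathbb C.\end{cases}
$$

**Theorem 2 (The exact threshold).**

1. *For every well-conditioned class and every $K$, a deterministic Turing machine reads two training data and outputs $V$ networks, at least one of which has $K$ digits. Thus success probability $1/V$ is attainable.*
2. *There are a bounded well-conditioned class $\Omega$ and an integer $K_0$ such that, for all $K\ge K_0$, every randomised algorithm for $K$ digits has success probability at most $1/V$. For $(P_1)$ and $(P_2)$ this class is perfectly conditioned.*
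3. *The class $\Omega$ has a subclass on which any number of digits can be computed deterministically, but on which, for $K\ge K_0$ and any fixed bound on the number of training data, the success probability is at most $1/V$.*

An algorithm that may run forever can do much better. We count such runs as failures. Let $H_k=1+\frac12+\dots+\frac1k$ and $\Lambda=1+\sum_{i=1}^m(H_{N_i}-1)$.

**Theorem 3 (Algorithms that need not halt).**

1. *If $10^K\ge10N^2$, there is a bounded, perfectly conditioned class on which every such algorithm for $K$ digits has success probability at most $1/\Lambda$.*
2. *For every well-conditioned class and every $K$, some probabilistic Turing machine of this kind has success probability at least $1/\min\{H_V,\,n-m+1\}$.*

*Both bounds are within absolute constant factors of $1/(m\log(N/m))$.*

**Remark (When the earlier constants are optimal).** For $(P_1)$ and $(P_2)$, the threshold $1/V$ equals $1/2$ exactly when $N=m+1$. In that case both bounds of Theorem 3 equal $2/3$. For $m=1$ they both equal $1/H_N$.

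### Numerical example

The table compares the bounds for real basis pursuit and LASSO.

| $(m,N)$ | [5], $K$ digits | [5], bounded data | $q$ | $1/V$ | $1/\Lambda$ |
|---|---|---|---|---|---|
| $(1,20)$ | $1/2$ | $1/20$ | $1/20$ | $1/20$ | $\approx0.278$ |
| $(2,20)$ | $1/2$ | $1/19$ | $1/100$ | $1/100$ | $\approx0.206$ |
| $(10,30)$ | $1/2$ | $1/21$ | $1/59049$ | $1/277134$ | $3/28$ |

## A sufficient condition for computing one more digit

The next result is a converse to Theorem 1. It involves no condition numbers.

**Theorem 4 (The exponent is optimal).** *There is an absolute constant $c_0$ with the following property. Suppose that a deterministic Turing machine produces networks $\phi$ with $K-1$ digits on a class of inputs, in a form that lets $\phi(y)$ be computed to any precision (ReLU networks with rational weights, for example). Then a probabilistic Turing machine produces networks with $K$ digits on that class, with success probability at least $(m/N)^{c_0m}$.*

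## Concluding remarks

(i) **(Repeated training.)** An ensemble of $k$ networks that contains an accurate one with probability $p$ gives success probability $p/k$, by choosing a member at random. On the class of Theorem 1 this forces $k\ge p(N/m)^{m/2}$, which is exponential in $N$ at any fixed sampling ratio.

(ii) **(Scope of the algorithms.)** Our algorithms serve to show that the barriers are sharp. They return constant networks and are not claimed to be efficient. Theorems 2(1) and 3(2) use $\kappa$ as defined above, and we do not assert them for the version with frozen entries.

(iii) **(Open problems.)** We have not determined the best constant in the exponent of Theorem 1, or the exact threshold in Theorem 3 for general $m$ and $N$.

## Methods

The use of nearly identical inputs with separated solutions comes from [2, 5], and our construction extends the simplex example in [5, SI §3.2]. LASSO solution sets are known to be polytopes [13], and Dupuis and Vaiter [6] realised polyhedra on the $l^1$-sphere as solution sets.

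We need two further geometric facts. First, all faces of a simple polytope can be realised by nearby inputs with uniformly bounded condition numbers. Second, well-conditioned solution sets can only accumulate at faces.

For probabilistic computation with negative information, see [4]. The harmonic weights in Theorem 3 parallel those in randomised paging [7].

# Appendix

## 1. Preliminaries

Throughout, $\eta=10^{-K}$ and $\langle\cdot,\cdot\rangle$ is the real part of the inner product. We write $\mathbb R^E$ and $\mathbb R_+^E$ for the real and the nonnegative vectors supported in $E$.

### 1.1. Algorithmic preliminaries

A *randomised algorithm* draws a random seed and then reads training data one at a time. Its next query, its decision to halt and its output are arbitrary measurable functions of the seed and the data read so far. This includes probabilistic Turing and Blum–Shub–Smale machines.

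Fix $y$. For a training set $\iota$, let $\mu_{\iota,\nu}(Z)$ be the probability that the algorithm halts, reads only data of index at most $\nu$, and outputs $\phi$ with $\phi(y)\in Z$. This measure increases with $\nu$ and depends only on the first $\nu$ data.

Our impossibility proofs without a data bound use only these properties. They therefore also cover the randomised general algorithms of [2, 5].

Call a training set *strict* if every $A_\nu$ has rank $m$ and $\|(A_\nu,y_\nu)-(A,y)\|<2^{-\nu}$. Every input has one. The requirement on $x_\nu$ involves only $(A_\nu,y_\nu)$, so:

> **(E)** Any finite initial segment of a strict training set extends to a strict training set for every sufficiently close input.

For the positive results we use Tarski's theorem [12]: the truth of a first-order sentence over the ordered field $\mathbb R$, with rational coefficients, is decidable. Rank conditions, norms, membership in $\Xi$, and rational bounds on $\kappa$ and $\operatorname{cond}(AA^*)$ are all first-order definable.

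We denote by $\mathcal B_\nu$ the closed ball of radius $2^{-\nu}$ about $(A_\nu,y_\nu)$. These balls contain the true input and shrink to it. To *output a vector* means to output the constant network with that value. Finite distributions with rational probabilities are sampled exactly by rejection.

### 1.2. Optimality conditions

We write all three problems in terms of a variable $u$ with $n$ blocks.

- For $j=1,2$, put $u=x$ and $\bar A=A$.
- For $j=3$, put $u=(x,(y-Ax)/\lambda)$ and $\bar A=[A,\lambda I]$. The last $m$ coordinates form the single block $u_n$.

Let $|u_i|$ be the Euclidean norm of a block, and let $\pi$ keep the first $N$ coordinates. Set $g(z)=\epsilon\|z\|$, $\lambda\|z\|^2/4$ or $0$ for $j=1,2,3$ respectively. Up to a positive factor, $(P_j)$ is

$$
\min_u\ \sup_{z\in\mathbb F^m}\ \sum_i|u_i|+\langle z,y-\bar Au\rangle-g(z).
$$

Since $A$ is onto, saddle points exist. They form the product of the set of optimal $u$ and a set of vectors $z$, which we call *certificates*. With $s=\bar A^*z$, the saddle point conditions are

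$$
|s_i|\le1,\qquad u_i=|u_i|s_i,\qquad y-\bar Au\in\partial g(z).\tag{1.1}
$$

Fix a saddle point $(u^*,z)$. Let $E=\{i:|s_i|=1\}$ be its *active set*, and write $t\circ s=(t_is_i)_i$. Either $E$ is empty, or $z\ne0$ and $g$ is differentiable at $z$. In both cases the set of optimal $u$ is

$$
\{t\circ s:\ t\in\mathbb R_+^E,\ \bar A(t\circ s)=\bar Au^*\}.\tag{1.2}
$$

Every minimiser satisfies $\|x\|_1\le\|A^\dagger y\|_1$, so $\Xi(A,y)$ is a polytope. Every certificate satisfies $\|A^*z\|_\infty\le1$. These two bounds and the closedness of (1.1) give:

> **(C)** If a sequence of inputs converges to an input, their saddle points are bounded, and every cluster point is a saddle point of the limit. In particular, any neighbourhood of $\Xi(A,y)$ contains $\Xi(A',y')$ for all $(A',y')$ near $(A,y)$.

## 2. Phase transitions

Let $r=m$ if $\mathbb F=\mathbb R$, and let $m\le r\le2m-1$ if $\mathbb F=\mathbb C$. Consider a nonempty polytope

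$$
P=\{t\in\mathbb R_+^\ell:Bt=b\},
$$

where $B\in\mathbb R^{r\times\ell}$ has rank $r$ and first row $(1,\dots,1)$. Suppose that every vertex has exactly $r$ nonzero coordinates. Then the column submatrix $B_S$ is invertible for every vertex support $S$. We call $P$ *admissible* if, in addition, one of the following holds:

- **(A)** $\ell=N$, and $\|t\|\le1/2$ on $P$;
- **(B)** $j=3$, $\ell=N+1$, and some vertex has $t_\ell=0$.

For $d\in(0,1]^\ell$, let $P_d$ be the face $\{t\in P:t_i=0\text{ whenever }d_i<1\}$.

**Proposition 2.1 (Realising every face).** *Let $P$ be admissible. There are $y\in\mathbb F^m$, $\tau>0$ and continuous maps $A(d)$, $c(d)$ on $[1-\tau,1]^\ell$, with $c(\mathbf 1)=1$, such that*

$$
\Xi(A(d),y)=c(d)\,\pi P_d\qquad\text{whenever }P_d\ne\emptyset.
$$

*The inputs $(A(d),y)$ with $P_d\neq\emptyset$ form a bounded well-conditioned class $\Omega(P)$. In case (A) it is perfectly conditioned.*

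*Proof.* **Step 1: a preliminary family.** Let $T\in\mathbb F^{m\times r}$ keep the first coordinate, replace $r-m$ disjoint pairs $(\xi,\xi')$ of other coordinates by $\xi+\mathrm i\xi'$, and keep the rest. This is possible because $2(r-m)\le r-1$. The matrix $T$ has rank $m$ and is injective on $\mathbb R^r$. Thus $G=TB$ has rank $m$, and $G^*e_1=\mathbf 1$.

Let $d\in[1/2,1]^\ell$, $D=\operatorname{diag}(d)$ and $E=\{i:d_i=1\}$.

In case (A), temporarily replace the parameter $\epsilon$ or $\lambda$ by an arbitrary number in $(0,1/(2\sqrt N)]$. For $c\in[1/2,2]$ put

$$
L=(GD^2G^*)^{-1/2},\qquad A=LGD,\qquad z=L^{-1}e_1,\qquad y=cLTb+\nabla g(z).
$$

Then $AA^*=I$ and $A^*z=d$, so $1/2\le\|z\|\le\sqrt N$ and $\|\nabla g(z)\|\le1/2$. If $j=3$, the last block of $s=\bar A^*z$ has norm at most $1/2$.

In case (B), subtract multiples of the first equation from the others so that the last column of $B$, and hence of $G$, is $e_1$. Put

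$$
c=d_n,\qquad L=(\lambda/d_n)I,\qquad z=L^{-1}e_1,\qquad y=\lambda Tb,
$$

and let $A$ consist of the first $N$ columns of $LGD$. It has rank $m$, since some vertex support omits $n$. Here $s=(d_1,\dots,d_N,d_ne_1)$.

In both cases $|s_i|\le1$, with equality exactly on $E$, and

$$
\bar A(t\circ s)-y+\nabla g(z)=LT(Bt-cb)\qquad(t\in\mathbb R^E).\tag{2.1}
$$

If $P_d\ne\emptyset$, then (1.1) and (1.2) show that $z$ is a certificate and that $\Xi(A,y)=c\,\pi P_d$.

**Step 2: a uniform bound on $\kappa$.** In this step $\alpha>0$ and the implied constants are independent of $d$, $c$ and the temporary parameter. Fix a member of the family with $P_d\ne\emptyset$.

Let $S$ be the support of a vertex of $P_d$. By (2.1), the vectors $\bar A(e_i\circ s)$, $i\in S$, are the columns of $LTB_S$, which has rank $m$. Hence

$$
\|(\bar A^*w)_S\|\ge\|(LTB_S)^*w\|\ge\alpha\|w\|\qquad(w\in\mathbb F^m).\tag{2.2}
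$$

Any two certificates give the same $s_S$, so $z$ is the only certificate.

Let $(u',z')$ be a saddle point for an input $(A',y')$ at distance $\delta$ from $(A,y)$. Put $s'=(\bar A')^*z'$, $t'=(|u_i'|)_i$ and $w=z'-z$. By (C), $w\to0$ and $\operatorname{dist}(t',cP_d)\to0$ as $\delta\to0$.

Each point of $P_d$ is a convex combination of its vertices, so it dominates a fixed positive multiple of one of them. For small $\delta$, therefore, $t'$ is supported in $E$ and, after decreasing $\alpha$, we have $t_i'\ge\alpha$ on some vertex support $S$.

We have $s'-s=\bar A^*w+O(\delta)$, and so $u'-t'\circ s=O(\|w\|+\delta)$. Also

$$
\bar Au'=y-\nabla g(z')+O(\delta).\tag{2.3}
$$

Since $\nabla g$ is uniformly Lipschitz near $z$, (2.1) gives $\|Bt'-cb\|=O(\|w\|+\delta)$.

Hoffman's bound [9] states that the distance to a nonempty polyhedron is at most the violation of its constraints, times a constant depending only on the constraint matrix. It gives $t\in cP_d$ such that the optimal vector $u=t\circ s$ satisfies

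$$
\|u'-u\|=O(\|w\|+\delta).\tag{2.4}
$$

On the support of $t'$, both $s_i$ and $s_i'$ have norm one. Moreover $\langle s-s',u\rangle\ge0$. Therefore

$$
\begin{aligned}
\tfrac12\sum_it_i'|s_i'-s_i|^2&=\langle s'-s,u'\rangle\le\langle s'-s,u'-u\rangle\\
&=\langle w,\bar A(u'-u)\rangle+O(\delta\|u'-u\|)\\
&=-\langle w,\nabla g(z')-\nabla g(z)\rangle+O(\delta\|w\|+\delta^2),
\end{aligned}
$$

where the last line uses (2.3) and (2.4).

The first term on the last line is nonpositive, since $g$ is convex. By (2.2), the left side is at least $\alpha^3\|w\|^2/4-O(\delta^2)$. It follows that $\|w\|=O(\delta)$, and then $\|u'-u\|=O(\delta)$. Thus $\kappa\le C_P$ throughout the family, for some constant $C_P$.

In case (B), $y$ is constant and $\operatorname{cond}(AA^*)$ is bounded by compactness, so the proof is complete.

**Step 3: normalisation in case (A).** Denote the inputs of Step 1 by $(\hat A_d,\hat y_{d,c})$. Choose $\gamma\ge C_P$ so large that $\epsilon/\gamma$, $\lambda/\gamma^2$ or $\lambda/\gamma$, for $j=1,2,3$ respectively, is at most $1/(2\sqrt N)$. Take this number as the temporary parameter.

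We have $\langle z,LTb\rangle=b_1>0$, and $\nabla g(z)$ is a nonnegative multiple of $z$. Hence $\|\hat y_{d,c}\|$ is strictly increasing in $c$. For $d$ near $\mathbf 1$ there is thus a continuous $c(d)$, with $c(\mathbf 1)=1$, such that $\|\hat y_{d,c(d)}\|=\|\hat y_{\mathbf 1,1}\|$.

Gram–Schmidt gives unitary matrices $Q_d$ over $\mathbb F$, continuous near $\mathbf 1$, with $Q_d\hat y_{d,c(d)}=\hat y_{\mathbf 1,1}$. Set

$$
A(d)=\gamma Q_d\hat A_d,\qquad y=\gamma\hat y_{\mathbf 1,1}.
$$

With the original parameter, these inputs have the required solution sets, and $\kappa\le C_P/\gamma\le1$. Also $A(d)A(d)^*=\gamma^2I$, so the distance to infeasibility is at least $\gamma$. Finally, for $t\in P$,

$$
\|y\|\le\gamma\big(\|\hat A_{\mathbf 1}t\|+\tfrac12\big)\le\gamma.
$$

The class is therefore perfectly conditioned. ∎

Let $\Omega^\circ(P)$ be the subclass of $\Omega(P)$ for which $P_d$ is a vertex.

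**Proposition 2.2 (Counting vertices).** *Let $P$ be admissible and $0<\rho<\rho'$. Suppose that every closed ball of radius $\rho'$ contains $\pi v$ for at most a fraction $\beta$ of the vertices $v$. Then, at accuracy $\rho$:*

1. *every randomised algorithm has success probability at most $\beta$ on $\Omega(P)$;*
2. *the same holds on $\Omega^\circ(P)$ if runs that read more than $M$ data count as failures.*

*Proof.* Let $\iota$ be a strict training set for $(A(\mathbf 1),y)$, and fix $\delta>0$.

For (1), choose $\nu$ so that $\mu_{\iota,\nu}$ has mass at least $1-\delta$.

For (2), choose $\nu$ so that, with probability at least $1-\delta$, none of the first $M$ queries on $\iota$ has index above $\nu$. This is possible because each seed gives at most $M$ such queries, whether or not the run halts. The event depends only on the seed and the first $\nu$ data.

For each vertex $v$, take $d$ equal to $1$ exactly on $\operatorname{supp}v$, so that $P_d=\{v\}$. By (E), we can take $d$ so close to $\mathbf 1$ that $(A(d),y)$ has a training set agreeing with $\iota$ up to index $\nu$, and $|c(d)-1|\,\|v\|\le\rho'-\rho$. In either case, the probability of success on this training set is at most

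$$
\delta+\mu_{\iota,\nu}\{x:\|x-\pi v\|\le\rho'\}.
$$

The average over $v$ is at most $\delta+\beta$. Now let $\delta\to0$. ∎

**Lemma 2.3.** *For rational $\rho>0$, a deterministic Turing machine attains accuracy $\rho$ on all inputs whose solution set lies in some open ball of radius $\rho$.*

*Proof.* Search through indices $\nu$ and rational vectors $x$ until $\operatorname{dist}(x,\Xi(A',y'))\le\rho$ for every input in $\mathcal B_\nu$. Then output $x$. Each test is decidable, and the search ends by (C). ∎

## 3. Proof of Theorem 1

**Step 1: the class.** Split the $N$ coordinates into groups of sizes $N_1,\dots,N_m$. Exactly $h$ groups have at least two elements; call them *large*. Let $P$ consist of the $t\ge0$ whose coordinates sum to $a=\eta\sqrt{99/h}$ in each large group, and equal $\eta/(2\sqrt m)$ in each other group.

This is a product of simplices with $\Pi$ vertices, each having $m$ nonzero coordinates. On $P$ we have $\|t\|^2\le99\eta^2+\eta^2/4<100\eta^2$. Replace the first defining equation by the sum of all $m$ equations. Since $100\eta\le1/10$, both $P$ and $10P$ are then admissible in case (A), with $r=m$.

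Put

$$
\Omega=\Omega(P)\cup\Omega^\circ(10P).
$$

By decreasing $\tau$ we ensure that minimisers have norm below $10\eta$ in the first part, and below $100\eta$ in the second.

The zero network now proves statement (3). Minimisers in the second part are unique, so Lemma 2.3 with $\rho=10\eta$ gives the algorithm in statement (2).

**Step 2: the negative statements.** Consider a ball with centre $x$ and radius $1.001\eta$. In a large group, the vertices of the simplex are $a\sqrt2$ apart. So at most one of them is at distance less than $a/\sqrt2$ from the corresponding part of $x$. Mark this vertex, or an arbitrary one if there is none.

A vertex of $P$ in the ball differs from the marked choices in at most $2(1.001\eta)^2/a^2\le h/49$ groups. If $h\le48$, the ball therefore contains at most one vertex.

If $h\ge49$, let $k\ge2$ be the smallest size of a large group. Then $N_i-1\le k$ for all $i$, and $k^h\le\Pi$. The number of vertices in the ball is at most

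$$
\sum_{i\le h/49}\binom hi k^i\le(49ek)^{h/49}\le k^{h/6}\le\Pi^{1/6},
$$

where we used $49e\le2^{43/6}$.

In both cases the ball contains at most a fraction $q$ of the vertices. Proposition 2.2(1), applied to $P$ with $\rho=\eta$, proves statement (1). Proposition 2.2(2), applied to $10P$ with $\rho=10\eta$, completes statement (2).

**Step 3: the size of $q$.** We have $\Pi\ge1+\sum_i(N_i-1)=N-m+1$. If $h\ge49$, then also

$$
N-m+1\le(h+1)k\le2^{5h/6-1}k\le\Pi^{5/6}.
$$

Next, $\log\Pi=mf(N/m)$, where $f$ interpolates $\log$ linearly between consecutive integers. Since $f'(x)\ge(\log2)/x$, we get $\log\Pi\ge(\log2)\,m\log(N/m)$. The bound $q\le(m/N)^{m/2}$ follows from $\frac56\log2>\frac12$. ∎

## 4. Proof of Theorem 2

We use McMullen's upper bound theorem [10] in its dual form. A $k$-dimensional polytope with at most $k+r$ facets, where $k,r\ge1$, has at most

$$
U(r,k+r)=\binom{r+\lfloor k/2\rfloor}{r}+\binom{r+\lceil k/2\rceil-1}{r}
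$$

vertices. For $k\ge2$, equality holds for the polar of a cyclic polytope with $k+r$ vertices, which is simple. The displayed expression is nondecreasing in both $k$ and $r$.

**Lemma 4.1.** *Every solution set has real dimension at most $n-m$ and has at most $V$ vertices.*

*Proof.* Assume that the solution set is not a point. In (1.2), let $E_0$ be the union of the supports of the optimal vectors, and put $b_i=\bar A(e_i\circ s)$ for $i\in E_0$. The solution set is affinely isomorphic to

$$
\Big\{t\in\mathbb R_+^{E_0}:\sum_i t_ib_i=\bar Au^*\Big\}.
$$

This set contains a point that is positive on $E_0$. If $r_0$ is the real rank of the $b_i$, it therefore has dimension $k=|E_0|-r_0$ and at most $k+r_0\le n$ facets.

Over $\mathbb R$ we have $r_0\le m$. Over $\mathbb C$ we have $r_0\le2m-1$, because every $z^*b_i=1$ is real.

Complete the $b_i$ to an $m\times n$ matrix, using the remaining columns of $A$ and, if necessary, a zero last column. This matrix has rank $m$, since its first $N$ columns are unimodular multiples of those of $A$. Independent real relations among the $b_i$ remain independent over $\mathbb F$. Hence $k\le n-m$.

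With $r=\max\{r_0,m\}$ we have $1\le k\le n-r$. The number of vertices is at most $U(r_0,k+r_0)\le U(r,n)\le V$. ∎

**Lemma 4.2 (Conditioning gives a global error bound).** *Suppose that $\kappa(A,y)\le C$. In the notation of (1.2),*

$$
\operatorname{dist}\big(\pi(t\circ s),\Xi(A,y)\big)\le C\,\|\bar A(t\circ s-u^*)\|\qquad(t\in\mathbb R_+^E).
$$

*If also $C\|A\|<1$, then $0\in\Xi(A,y)$.*

*Proof.* We first show that, for any $y'$, each vertex $x'$ of $\Xi(A,y')$ is the unique minimiser for inputs arbitrarily close to $(A,y')$.

Let $(u',z')$ be a saddle point with $\pi u'=x'$. Take $d_i=1$ on the support of $u'$, and $d_i$ slightly below $1$ elsewhere. Put $d_*=d_n$ if $j=3$, and $d_*=1$ otherwise. By (1.1), $(u',d_*z')$ is a saddle point for

$$
\big(A\operatorname{diag}(d_1,\dots,d_N)/d_*,\ y'/d_*\big),
$$

and its active set is exactly the support of $u'$. Since $x'$ is a vertex, (1.2) shows that it is the only minimiser of this input.

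Fix $C'>C$. For $y'$ near $y$, the definition of $\kappa$ now gives

$$
\operatorname{dist}(x',\Xi(A,y))\le C'\|y'-y\|\tag{4.1}
$$

for every vertex $x'$ of $\Xi(A,y')$. By convexity, (4.1) holds for all $x'\in\Xi(A,y')$.

The vector $\bar Au^*$ is the same for all optimal $u^*$. We may thus assume that $\pi u^*$ is the minimiser nearest to $\pi(t\circ s)$. For $0<\theta<1$ put

$$
u_\theta=u^*+\theta(t\circ s-u^*),\qquad y'=y+\theta\bar A(t\circ s-u^*).
$$

By (1.1), $(u_\theta,z)$ is a saddle point for $(A,y')$. The distance from $\pi u_\theta$ to $\Xi(A,y)$ is $\theta$ times the distance from $\pi(t\circ s)$. Apply (4.1) for small $\theta$, divide by $\theta$, and let $C'\downarrow C$.

For the last claim, let $x^*=\pi u^*$ be the minimiser of least norm. Choose $t\circ s$ to be $u^*$ with its first $N$ coordinates set to zero. The bound becomes $\|x^*\|\le C\|Ax^*\|$, which forces $x^*=0$. ∎

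**Lemma 4.3 (Solution sets accumulate at faces).** *Let $(A,y)$ be any input and let $C,\delta>0$. For every input $(A',y')$ sufficiently near $(A,y)$ with $\kappa(A',y')\le C$, the set $\Xi(A',y')$ is within Hausdorff distance $\delta$ of a nonempty face of $\Xi(A,y)$. The whole polytope counts as a face.*

*Proof.* It suffices to show that any sequence $(A^k,y^k)\to(A,y)$ with $\kappa\le C$ has a subsequence whose solution sets converge to a face.

By (C), pass to a subsequence with saddle points $(u^k,z^k)\to(u^*,z)$ and a constant active set $E'$. Then $s^k\to s$, and $E'$ is contained in the active set of $z$. The set

$$
F=\{\pi(t\circ s):t\in\mathbb R_+^{E'},\ \bar A(t\circ s)=\bar Au^*\}
$$

is a nonempty face of $\Xi(A,y)$. By (C), it contains every cluster point of minimisers along the subsequence.

Conversely, for $t$ as in the definition of $F$, Lemma 4.2 gives

$$
\operatorname{dist}\big(\pi(t\circ s^k),\Xi(A^k,y^k)\big)\le C\,\|\bar A^k(t\circ s^k-u^k)\|\longrightarrow0.
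$$

Also $t\circ s^k\to t\circ s$. Both limits are uniform, since these $t$ form a bounded set. ∎

*Proof of Theorem 2.* **Statement (1).** Let $C>0$ be a rational bound for both condition numbers. The first datum gives a rational bound $R$ on the norm of the input. Let $W$ be the set of inputs of norm at most $R$ with both condition numbers at most $C$.

Say that a list of $V$ vectors *serves* a set if, for each input of $W$ in that set, some list element is within $\eta/2$ of the solution set.

Every point $(A,y)$ of the compact closure $\overline W$ has a neighbourhood served by some list. Indeed, the bound on $\operatorname{cond}(AA^*)$ implies that $A$ has rank $m$ or is zero. In the first case, use the vertices of $\Xi(A,y)$, by Lemmas 4.1 and 4.3. In the second, use the zero vector, by Lemma 4.2.

By the Lebesgue number lemma, there is $\nu$ such that every closed ball of radius $2^{-\nu}$ is served by some list. For each $\nu$ this is a decidable sentence, so the machine can find such a $\nu$ without reading more data.

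It then reads datum $\nu$ and searches for a rational list that serves $\mathcal B_\nu$ with tolerance $\eta$ in place of $\eta/2$. Such a list exists, and each test is decidable. Choosing uniformly from it gives success probability at least $1/V$.

**Statements (2) and (3).** Choose $r$ in the permitted range with $U(r,n)=V$.

If $n-r\ge2$, take a simple $(n-r)$-dimensional polytope with $n$ facets and $V$ vertices. A strictly positive combination of its facet normals vanishes, so its $n$ slack functions can be scaled to have constant sum. They map it affinely onto a polytope $P=\{t\in\mathbb R_+^n:Bt=b\}$, where $B$ has rank $r$ and first row $(1,\dots,1)$. By simplicity, each vertex has exactly $r$ nonzero coordinates. Some vertex has $t_n=0$.

If $n-r=1$, then $V=2$, and we take

$$
P=\{t\ge0:t_1=\dots=t_{n-2}=1,\ t_{n-1}+t_n=1\}.
$$

After scaling, $P$ is admissible: in case (A) if $j\le2$, and in case (B) if $j=3$. The map $\pi$ is injective on $P$, because $\sum_it_i$ is constant. Choose $K_0$ so that the projected vertices are more than $3\cdot10^{-K_0}$ apart.

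For $K\ge K_0$, Proposition 2.2 applies with $\rho=\eta$, $\rho'=3\eta/2$ and $\beta=1/V$. It gives the negative statements for $\Omega(P)$ and its subclass $\Omega^\circ(P)$. Lemma 2.3 gives every accuracy on $\Omega^\circ(P)$. ∎

## 5. Proof of Theorem 3

**Step 1: the barrier.** Let $P$ be the product of simplices with group sizes $N_1,\dots,N_m$ and all group sums equal to $a=1/(2\sqrt m)$. It is admissible in case (A), and $a/N>4\eta$. Use the class $\Omega(P)$, with $\tau$ so small that $|c(d)-1|\le\eta$.

For a face $F$, let $Z(F)$ be its closed $2\eta$-neighbourhood in $\mathbb F^N$. Success on $(A(d),y)$ implies $\phi(y)\in Z(P_d)$.

Suppose that an algorithm has success probability greater than $p$. We construct decreasing faces $F_k=P_{d^k}$, strict training sets $\iota_k$ for $(A(d^k),y)$, and increasing indices $\nu_k$. Start with $d^0=\mathbf 1$. Given $\iota_k$, choose $\nu_k$ so large that $\mu_k=\mu_{\iota_k,\nu_k}$ satisfies $\mu_k(Z(F_k))\ge p$.

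If $F_k$ is not a vertex, some group has $l\ge2$ coordinates with $d_i^k=1$. Each $x\in Z(F_k)$ has $|x_i|\ge a/l-2\eta>2\eta$ for at least one of them. For such an $i$, the point $x$ lies outside $Z(F_k\cap\{t_i=0\})$. We can therefore choose $i$ so that $F_{k+1}=F_k\cap\{t_i=0\}$ satisfies

$$
\mu_k\big(Z(F_k)\setminus Z(F_{k+1})\big)\ge p/l.
$$

Obtain $d^{k+1}$ by lowering $d_i^k$ slightly. By (E), we can arrange that $\iota_{k+1}$ agrees with $\iota_k$ up to index $\nu_k$. Then $\mu_{k+1}\ge\mu_k$.

The process ends at a vertex $F_*$. The sets $Z(F_k)\setminus Z(F_{k+1})$ and $Z(F_*)$ are pairwise disjoint. Evaluating the last measure on them gives

$$
1\ge p\Big(1+\sum_{i=1}^m\sum_{l=2}^{N_i}\frac1l\Big)=p\Lambda.
$$

This proves statement (1).

**Step 2: reduction to a finite list.** Let $C$ be a rational bound for $\kappa$ on the class. The machine searches for an index $\nu$, a rational $\delta\in(0,\eta]$ and rational vectors $x^1,\dots,x^l$, with $l\le V$, that have the following property. As $(A',y')$ ranges over the inputs in $\mathcal B_\nu$ with $\kappa\le C$, the sets

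$$
J(A',y')=\{i:\operatorname{dist}(x^i,\Xi(A',y'))\le\delta\}
$$

are nonempty and form a family $\mathcal J$ whose chains have at most $n-m+1$ members. The family $\mathcal J$ is computable by Tarski's theorem.

The search ends. To see this, choose $\delta$ so that each vertex of the true solution set is more than $3\delta$ from every face not containing it. Let the $x^i$ approximate the vertices to within $\delta/2$. For large $\nu$, Lemma 4.3 with tolerance $\delta/2$ shows that every member of $\mathcal J$ indexes the vertices of a nonempty face. Lemma 4.1 bounds both $l$ and the length of chains.

The machine now crosses out indices, one at a time. It crosses out $i$ when it finds $\nu'$ such that $\operatorname{dist}(x^i,\Xi(A',y'))>\delta$ for every input in $\mathcal B_{\nu'}$. By (C), the surviving set eventually equals $J=J(A,y)$, and it never changes afterwards.

**Step 3: two stopping rules.** For the first rule, choose $k=l$ with probability $1/H_l$, and each $k\in\{1,\dots,l-1\}$ with probability $1/((k+1)H_l)$. Wait until exactly $k$ indices survive, and output $x^i$ for a uniformly random survivor $i$. The probability that an index in $J$ is output equals

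$$
\frac{|J|}{H_l}\Big(\frac1l+\sum_{k=|J|}^{l-1}\frac1{k(k+1)}\Big)=\frac1{H_l}\ge\frac1{H_V}.
$$

For the second rule, choose $k$ uniformly from $\{1,\dots,n-m+1\}$. Wait for the $k$th surviving set that belongs to $\mathcal J$, and output $x^i$ for any $i$ in it. These sets form a chain ending in $J$, so the rule succeeds with probability at least $1/(n-m+1)$.

The better of the two rules proves statement (2).

**Step 4: orders of magnitude.** The piecewise linear interpolant of $k\mapsto H_k-1$ has slope at least $1/(2x)$ at $x$. Hence $\Lambda\ge1+\frac m2\log(N/m)$.

If $N\ge2m$, then $U(r,n)\le\binom nr$ gives $V\le(en/2m)^{2m}$. So $H_V\le1+\log V=O(m\log(N/m))$. If $N<2m$, then

$$
n-m\le2(N-m)\le3m\log(N/m),\tag{5.1}
$$

so $n-m+1=O(m\log(N/m))$. Statements (1) and (2) together imply $\Lambda\le\min\{H_V,n-m+1\}$, which completes the comparison. ∎

## 6. Proof of Theorem 4

**Lemma 6.1 (Guessing a point near a slice).** *Let $N\ge2m$ and $\hat t\in\mathbb R_+^N$. There is a bounded random vector with the following property. Let $B$ be any real matrix with at most $3m$ rows, one of which is $(1,\dots,1)$, and let $t^*\ge0$ satisfy $\|t^*-\hat t\|\le11\eta$. Then the random vector is within $\eta/4$ of*

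$$
Z=\{t\ge0:Bt=Bt^*\}
$$

*with probability at least $(m/N)^{O(m)}$. The implied constant is absolute.*

*Proof.* Put $\rho=22\eta\sqrt N/m$ and $I=\{i:\hat t_i\ge\rho\}$. Make three uniform random choices:

- a set $X\subset I$ with at most $m$ elements;
- a vector $w\in\frac{\eta}{16\sqrt m}\mathbb Z^N$ with at most $4m$ nonzero coordinates and $\|w\|_1\le2N\rho$;
- a vector $\xi\in[-\rho,\rho]^{I\setminus X}$.

The random vector is $\hat t_I+w+\xi$, where each term is extended by zero.

In grid units, the bound on $\|w\|_1$ is $R=704\,m(N/m)^{3/2}$. The number of pairs $(X,w)$ is therefore at most

$$
\binom{N+m}{m}\binom{N+4m}{4m}\,2^{4m}\binom{\lfloor R\rfloor+4m}{4m}=(N/m)^{O(m)}.
$$

Fix $B$ and $t^*$, and put $\Delta=t^*-\hat t$. Then $\|\Delta\|_1\le m\rho/2$, so $X=\{i\in I:|\Delta_i|>\rho/2\}$ has at most $m$ elements.

By Carathéodory's theorem for cones, there is $t^\circ\ge0$, supported on at most $3m$ indices outside $I$, with $Bt^\circ=Bt^*_{I^c}$. The row of ones gives $\|t^\circ\|_1=\|t^*_{I^c}\|_1$. Hence $t^\circ+\Delta_X$ has at most $4m$ nonzero coordinates, and its $l^1$-norm is at most $N\rho+\|\Delta\|_1\le2N\rho$. Rounding it towards zero gives an allowed $w$ within distance $\eta/8$.

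Condition on this choice of $(X,w)$. Let

$$
Y=\xi-\Delta_{I\setminus X},\qquad Q=\prod_{i\in I\setminus X}\big[-\rho+|\Delta_i|,\ \rho-|\Delta_i|\big].
$$

Then

$$
\mathbb P(Y\in Q)=\prod_{i\in I\setminus X}(1-|\Delta_i|/\rho)\ge e^{-2\|\Delta\|_1/\rho}\ge e^{-m}.
$$

Condition also on this event, so that $Y$ is uniform on $Q$.

Linear images of log-concave distributions are log-concave [11]. Thus $BY$ has an even log-concave density $f$ on the span of $BQ$, which has dimension at most $3m$. Such a density satisfies $f(\theta v)\ge f(v)$ for $0<\theta<1$. A change of variables gives

$$
\mathbb P(BY\in\theta BQ)\ge\theta^{3m}.
$$

Take $\theta=m/(352N)$. On this last event, $BY=\theta BY'$ for some $Y'\in Q$. The vector $\zeta=(Y-\theta Y')/(1+\theta)$ lies in $Q\cap\ker B$, and

$$
\|Y-\zeta\|\le2\theta\rho\sqrt N=\eta/8.
$$

For $i\in I\setminus X$ we have $t_i^*+\zeta_i\ge\hat t_i-\rho\ge0$. Consequently $t^\circ+t_I^*+\zeta\in Z$. This point is within $\eta/8+\eta/8$ of the random vector. Multiplying the three probability bounds proves the lemma. ∎

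*Proof of Theorem 4.* Write $\Xi=\Xi(A,y)$. The given machine yields a rational $\hat x$ with $\operatorname{dist}(\hat x,\Xi)\le11\eta$. Call an input *relevant* if its solution set $\Xi'$ satisfies $\operatorname{dist}(\hat x,\Xi')\le11\eta$.

By (C), there is a neighbourhood of $(A,y)$ on which every minimiser is within $\eta/8$ of $\Xi$. We construct one bounded random vector that, for each relevant input in this neighbourhood, is within $\eta/2$ of $\Xi'$ with probability at least $(m/N)^{c_1m}$. Here $c_1$ is an absolute integer constant. For a given relevant input $(A',y')$, let $x^*\in\Xi'$ be within $11\eta$ of $\hat x$.

**Step 1: $N<2m$.** Project $\hat x$ onto the real affine hull of $\Xi$, and sample uniformly from the ball of radius $12\eta$ about the projection, inside that hull. This ball contains the ball of radius $\eta/4$ about the projection of $x^*$. Every point of the smaller ball is within $\eta/2$ of $x^*$.

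By Lemma 4.1, the smaller ball has probability at least $48^{-(n-m)}$. By (5.1), this is at least $(m/N)^{O(m)}$.

**Step 2: $N\ge2m$.** By (1.2), there is a vector $\sigma$ with unimodular entries such that $x=|x|\circ\sigma$ for all $x\in\Xi$, where $|x|$ is taken entrywise. Hence

$$
\|x'-|x'|\circ\sigma\|\le\eta/4\qquad(x'\in\Xi').\tag{6.1}
$$

Sample $t$ as in Lemma 6.1, with $\hat t=|\hat x|$, and use $t\circ\sigma$.

To check this choice, write $x^*=t^*\circ\sigma^*$ with $t^*=|x^*|$ and $\sigma^*$ unimodular. Then $\|t^*-\hat t\|\le11\eta$. If $t'\ge0$ satisfies

$$
A'(t'\circ\sigma^*)=A'x^*,\qquad\sum_it_i'=\sum_it_i^*,
$$

then $t'\circ\sigma^*$ has the same image and $l^1$-norm as $x^*$, so it belongs to $\Xi'$. These are at most $2m+1\le3m$ real equations.

Lemma 6.1 thus puts $t$ within $\eta/4$ of $|x'|$ for some $x'\in\Xi'$, with the required probability. By (6.1), $t\circ\sigma$ is then within $\eta/2$ of $x'$.

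**Step 3: the algorithm.** Partition the range of the random vector into finitely many small pieces. Replace each piece by a rational point within $\eta/2$ of all its points. Give these points rational probabilities that are at least half the original ones.

We obtain a finite rational list, with repetitions. For each relevant input in the neighbourhood, the fraction of the list within $\eta$ of $\Xi'$ is at least

$$
\tfrac12(m/N)^{c_1m}\ge(m/N)^{(c_1+1)m},
$$

since $(N/m)^m\ge2$.

Put $c_0=c_1+1$. The machine searches for an index $\nu$ and a rational list such that, for every relevant input in $\mathcal B_\nu$, at least a fraction $(m/N)^{c_0m}$ of the list is within $\eta$ of the solution set. Each test is decidable, and the construction above shows that the search ends. The true input is relevant and lies in $\mathcal B_\nu$. Outputting a uniformly random list element therefore proves the theorem. ∎
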